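\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Ll}{\mathscr{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf On the scale of spurious optima in clustering with entropic optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the scale at which spurious optima of the entropic optimal transport loss disappear, for mixtures of $K$ equally weighted Gaussians with variance $\sigma^2$. Mena (2026) showed that many-fit-one configurations are not stationary when a group of true means is split from the others by a gap of order $\sigma K$. We reduce this gap to order $\sigma\sqrt{\log K}$ and find its optimal leading constant. We then drop separation altogether: in every dimension and for arbitrary means, every suboptimal configuration can be improved by moving each center by at most $\sigma(4\sqrt{\log K}+2)$. This radius is optimal up to a factor $2\sqrt2+o(1)$. No such radius exists for the log-likelihood, or for any unequal weights. Both guarantees extend to unknown, component-specific covariance matrices, and both have finite-sample versions.
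\end{abstract}

\section{Introduction}

Gaussian mixtures are a standard model for clustered data, and they are usually fitted by local optimization. For the log-likelihood this can fail with as few as three well-separated components \citep{jin}. The typical failure is a \emph{many-fit-one} configuration, in which several fitted centers share one true cluster while other clusters are merged \citep{chen}.

The entropic optimal transport loss $\Ll$ counters this by forcing each center to receive its prescribed share of the data. The main theorem of \citet[Theorem 2]{mena} makes the point precise for spherical mixtures with equal weights and known variance. It excludes many-fit-one stationary points around a group of true means, provided that in some direction the group lies a distance of order $\sigma K$ away from all other means. This leaves two questions. The first is how large the gap really has to be, since the reported gains of the method are greatest for large $K$. The second is what can be said about clusters that overlap or lie in the interior of the data, and about spurious optima of other kinds.

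Both answers involve the length $\sigma\sqrt{\log K}$. We show that a gap of this order suffices, with a leading constant that cannot be lowered (Theorem \ref{thm:gap}). With no assumption on the means, we show that a point minimizing $\Ll$ within a radius of this order is a global minimum (Theorem \ref{thm:radius}). The order of the radius is also optimal: at an interior cluster, $\Ll$ can have a many-fit-one local minimum of radius nearly $\sigma\sqrt{2\log K}$ (Theorem \ref{thm:trap}).

Section \ref{sec:loss} compares the loss with the error in the centers. Sections \ref{sec:stat} and \ref{sec:local} treat stationary points and local minima. Section \ref{sec:alg} draws algorithmic and finite-sample consequences, and Section \ref{sec:disc} lists what remains open. Proofs are in the appendices.

\subsection{Related Work}

The link between entropic transport and maximum likelihood is due to \citet{rw}, and the Sinkhorn-EM algorithm for minimizing $\Ll$ was developed by \citet{sem}. The closest work is \citet{mena}, whose truncation argument we refine to obtain Theorem \ref{thm:gap}(a). The inequality behind this refinement is an instance of the convex order between a stationary quantizer and its target \citep[see][]{jp}. More recently, \citet{gm} proved local finite-sample convergence of Sinkhorn-EM for two components. \citet{lm} showed that an averaged balanced $k$-means objective has no spurious local minima. In their objective the assignment cannot depend on the noise. In $\Ll$ it can, and this is what produces the example in Theorem \ref{thm:trap}.

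For the likelihood, global convergence of population EM on the line, with free weights and surplus components, was recently reported in \citet{uni}. Separation of order $\sigma\sqrt{\log K}$ is the threshold for learning the means from polynomially many samples \citep{rv}, and it suffices for local convergence of EM \citep{kc}.

Our comparison inequality starts from the transport inequality of \citet{tal}. Transport distances between Gaussian mixtures have been compared with distances between their parameters by \citet{dd}, with an additive error of order $\sigma\sqrt d$, and by \citet{dn} for fixed means as $\sigma\to0$. We need a comparison that is free of the dimension and uniform in the means.

\subsection{Preliminaries}

Let $K\ge2$ and let $Y$ have law $Q_*=\sum_{s=1}^K\alpha_s\N(\theta_s^*,\Sigma^*_s)$ on $\R^d$. The weights are $\alpha_s=1/K$, except in Propositions \ref{prop:excess} and \ref{prop:wide}(b), where they are known and positive. The means are arbitrary and may coincide. True and fitted covariances belong to
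\[
\mathcal S=\{\Sigma:\ \sigma_0^2I_d\preceq\Sigma\preceq\sigma^2I_d\},\qquad \kappa:=\sigma^2/\sigma_0^2<\infty.
\]
The case $\kappa=1$ is the setting of \citet[Theorem 2]{mena}, and we call it the \emph{spherical model}.

Let $q_k$ be the density of $\N(\theta_k,\Sigma_k)$, let $H$ denote relative entropy, and let $\Pi(\cdot,\cdot)$ denote a set of couplings. The loss and its semi-dual form are
\begin{align}
\Ll(\theta,\Sigma)&=\min_{\pi\in\Pi(\alpha,Q_*)}\Big[-\int\log q_k(y)\,d\pi(k,y)+H(\pi|\alpha\otimes Q_*)\Big]\label{eq:primal}\\
&=\max_{\omega\in\R^K}\Big[\sum_k\alpha_k\omega_k-\E\log\sum_k\alpha_ke^{\omega_k}q_k(Y)\Big].\label{eq:dual}
\end{align}
We put $\Ll(\theta)=\min_{\Sigma\in\mathcal S^K}\Ll(\theta,\Sigma)$. We write $\Ll_n$ for the same loss with $Q_*$ replaced by the empirical measure of $n$ independent observations.

We use the following standard facts \citep[Sections 2 and 3]{mena}. The maximizer $\omega$ is unique up to an additive constant and, by the implicit function theorem, continuous in the fitted and true parameters. The optimal coupling assigns $y$ to center $k$ with probability $\Psi_k(y)\propto\alpha_ke^{\omega_k}q_k(y)$, and
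\begin{equation}\label{eq:F}
\E\Psi_k(Y)=\alpha_k,\qquad \nabla_{\theta_k}\Ll(\theta,\Sigma)=\alpha_k\Sigma_k^{-1}(\theta_k-F_k),\qquad F_k:=\frac{\E[Y\Psi_k(Y)]}{\alpha_k}.
\end{equation}
A step of Sinkhorn-EM replaces $\theta$ by $F=F(\theta)$. In the spherical model, using the optimal coupling for $\theta$ as a competitor at $\theta'$ gives
\begin{equation}\label{eq:major}
\Ll(\theta')\le\Ll(\theta)+\frac1{2\sigma^2}\sum_k\alpha_k\big(\|\theta'_k-F_k(\theta)\|^2-\|\theta_k-F_k(\theta)\|^2\big).
\end{equation}

We call $\theta$ \emph{stationary} if $\nabla_\theta\Ll(\theta,\Sigma)=0$ for some $\Sigma$. A \emph{relabeling} of $\theta^*$ is a permutation of its $K$ entries, and $\|\theta\|_\infty=\max_k\|\theta_k\|$, where $\|\cdot\|$ is the Euclidean norm. Throughout, $N$ is a standard normal variable with density $\phi$ and distribution function $\Phi$.

\section{The excess loss $\Ex(\theta)$}\label{sec:loss}

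Let $\Ex(\theta)=\Ll(\theta)-\Ll(\theta^*)$. We compare it with a matching error that ignores the first $r$ units of each displacement:
\[
\W_r(\theta)^2=\min_{\Gamma\in\Pi(\alpha,\alpha)}\sum_{k,s}\Gamma_{ks}\big(\|\theta_k-\theta_s^*\|-r\big)_+^2 .
\]
For equal weights the minimum is attained at a permutation, by Birkhoff's theorem. Then $\W_0^2$ is the usual mean squared error of the centers up to relabeling. The next result is proved in Appendix \ref{app:loss}.

\begin{proposition}\label{prop:excess}
The following hold for arbitrary positive weights and every $\theta$.
\begin{itemize}
\item[(a)] $\Ex(\theta)$ is the minimum of $\sum_k\alpha_kH(\nu_k|\N(\theta_k,\Sigma_k))$ over $\Sigma\in\mathcal S^K$ and probability measures $\nu_k$ with $\sum_k\alpha_k\nu_k=Q_*$.
\item[(b)] For all $\Gamma\in\Pi(\alpha,\alpha)$ and $\Sigma\in\mathcal S^K$,
\[
\Ex(\theta)\le\sum_{k,s}\Gamma_{ks}H\big(\N(\theta^*_s,\Sigma^*_s)\,|\,\N(\theta_k,\Sigma_k)\big).
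\]
In the spherical model this gives $\sigma\sqrt{2\Ex(\theta)}\le\W_0(\theta)$.
\item[(c)] For every $r\ge0$,
\[
\W_r(\theta)\le\sigma\sqrt{2\Ex(\theta)}+\sigma\sqrt{2K}\,e^{-r^2/(16\sigma^2)}.
\]
\end{itemize}
\end{proposition}

For equal weights, (a) and the identifiability of Gaussian mixtures \citep{ys} show that the global minima of $\Ll$ are exactly the relabelings of $\theta^*$. Part (b) is the familiar convexity bound for mixtures \citep[compare][]{nguyen}. Part (c) is the one that uses the marginal constraint. It says that $\Ll$ charges for every center, including a surplus center sitting on a true mean.

\section{On stationary points}\label{sec:stat}

Fix a unit vector $u$ and a set $G\subset[K]$ of size $1\le g<K$ such that
\[
\Delta:=\min_{s\notin G}\langle u,\theta_s^*\rangle-\max_{s\in G}\langle u,\theta_s^*\rangle>0.
\]
We state the covering notion of \citet{mena} in terms of index sets, which is how it is used in the proof there.

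\begin{definition}
A set $I\subseteq[K]$ of fitted centers \emph{$\delta$-covers} $G$ if there is a surjection $f:I\to G$ with $|\langle u,\theta_k-\theta^*_{f(k)}\rangle|\le\delta$ for all $k\in I$.
\end{definition}

\begin{theorem}\label{thm:gap}
Let $g<m\le K$ and $0<\gamma<1-g/m$, and put
\[
B=\min\Big\{K\phi\big(\Phi^{-1}(m/K)\big),\ (m-g)\sqrt{2\log K}+g\Big\},\qquad \phi(\infty):=0.
\]
\begin{itemize}
\item[(a)] Let $\theta$ be stationary, or the output of any Sinkhorn-EM step. If $m$ of its centers $\delta$-cover $G$, then $m\delta\ge(m-g)\Delta-\sigma B$. In particular, $\delta<\gamma\Delta$ is impossible once
\begin{equation}\label{eq:sep}
\Delta\ge\frac{\sigma B}{(1-\gamma)m-g}.
\end{equation}
\item[(b)] Fix $m,g,\gamma$ and a constant $c$ with $1<c<c_*:=\frac{m-g}{(1-\gamma)m-g}$. For all large $K$ there is a spherical model on the line, with distinct means and $\Delta=c\,\sigma\sqrt{2\log K}$, that has a stationary point in which $m$ centers $\delta$-cover $G$ for some $\delta<\gamma\Delta$.
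\end{itemize}
\end{theorem}

Theorem 2 of \citet{mena} is the last assertion of (a), for stationary points of the spherical model, with $K/\sqrt{2\pi}$ in place of $B$. Since $B\le K/\sqrt{2\pi}$, it is contained in (a). For two centers on one mean and $K=1000$, the numerator drops from about $399$ to less than $4.8$.

For fixed $m,g,\gamma$, the right side of \eqref{eq:sep} is at most $(c_*+o(1))\,\sigma\sqrt{2\log K}$. By (b), this is the exact asymptotic threshold. The reason is that a surplus center can collect its mass $1/K$ from the tails of the other clusters, and this mass lies about $\sigma\sqrt{2\log K}$ from their means. The proof is in Appendix \ref{app:stat}.

\section{On local minima}\label{sec:local}

Theorem \ref{thm:gap} concerns one kind of configuration, at clusters that a hyperplane cuts off. To go further we must leave stationary points, since in the spherical model placing all centers at $\E Y$ is always stationary. We consider local minima and keep track of their width.

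\begin{definition}
A point $\theta$ is an \emph{$r$-local minimum} of a loss if no $\theta'$ with $\|\theta'-\theta\|_\infty\le r$ has a smaller loss. It is \emph{spurious} if it is not a global minimum.
\end{definition}

\begin{theorem}\label{thm:radius}
Let the dimension, the true means and the true covariances in $\mathcal S$ be arbitrary, and put
\[
r_*=\sigma\big(4\sqrt{\log K}+2+\sqrt{\log\kappa}\big).
\]
For every $\theta$ there is a point $\theta'$, obtained by moving each center at most $r_*$ along the segment to a true mean, such that either $\theta'$ is a relabeling of $\theta^*$ or
\begin{equation}\label{eq:descent}
\sqrt{\Ex(\theta')}\le\sqrt{\Ex(\theta)}-\frac1{\sqrt{8K}}.
\end{equation}
In particular, every $r_*$-local minimum of $\Ll$ is a relabeling of $\theta^*$.
\end{theorem}

The radius does not depend on $d$ or on the distances between the means, and the theorem covers spurious configurations of every kind. Since components may be repeated, it also covers mixtures with fewer than $K$ components whose unknown weights are multiples of $1/K$.

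The idea is that the lower bound in Proposition \ref{prop:excess}(c) at $\theta$ matches the upper bound (b) at a nearby point, up to a small remainder. With equal weights the optimal coupling is a permutation, so each center has a single direction in which to move. Moving a further $2\sigma$ absorbs the remainder.

The next result shows that some radius is needed, and that $r_*$ has the right order.

\begin{theorem}\label{thm:trap}
Fix $\varepsilon\in(0,1)$. For all large even $K$ there is a spherical model in dimension $K/2$, with means at least $\sigma\log K$ apart, for which $\Ll$ has a spurious $r$-local minimum with
\[
r=(1-\varepsilon)\,\sigma\sqrt{2\log K}.
\]
Two of its centers lie within $\sigma(\sqrt{2\log K}+1)$ of one true mean, and another true mean has no center within $2\sigma\log K$.
\end{theorem}

So many-fit-one configurations can be local minima of $\Ll$, and the directional gap in Theorem \ref{thm:gap} cannot be replaced by Euclidean separation. In the example, the surplus center is joined to the missed cluster by many equally cheap chains of reassignments. Noise rewards spreading the mass over all of them, in line with the gain that \citet{dn} found for non-unique optimal plans. No single chain then pulls hard enough to move its centers.

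Theorem \ref{thm:radius} needs both the transport loss and the equal weights.

\begin{proposition}\label{prop:wide}
Consider the spherical model on the line with $\sigma=1$, and let $r>0$ be arbitrary.
\begin{itemize}
\item[(a)] For $K=3$ and equal weights, there are means for which the negative log-likelihood $\ell$ has a spurious $r$-local minimum.
\item[(b)] For every non-uniform weight vector $\alpha$, there are means for which $\Ll$ has a spurious $r$-local minimum.
\end{itemize}
\end{proposition}

Part (a) is the example of \citet{jin}, with its radius made explicit. By (b) and Theorem \ref{thm:radius}, the radii of spurious minima of $\Ll$ are bounded uniformly in the means if and only if the weights are equal. This agrees with the loss of performance that \citet{mena} observed for uneven weights. The results of this section are proved in Appendix \ref{app:local}.

\section{Algorithmic and finite-sample aspects}\label{sec:alg}

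Theorem \ref{thm:radius} gives a perturbation size that suffices to free Sinkhorn-EM from any spurious optimum. Consider the following random search, in the style of \citet{sw}. Draw $\zeta^t$ uniformly from $\{\|\zeta\|_\infty\le r\}$, independently of the past. Set $\theta^{t+1}=F(\theta^t+\zeta^t)$ if $\Ll(\theta^t+\zeta^t)<\Ll(\theta^t)$, and $\theta^{t+1}=F(\theta^t)$ otherwise.

\begin{corollary}\label{cor:alg}
In the spherical model, if $r\ge r_*$ then $\W_0(\theta^t)\to0$ almost surely, for all true means and every starting point.
\end{corollary}

The scheme never leaves an $r$-local minimum. By Theorem \ref{thm:trap}, the corollary therefore fails for $r\le(1-\varepsilon)\sigma\sqrt{2\log K}$ and large even $K$. By Proposition \ref{prop:wide}(a), its analogue for EM fails for every $r$.

Both main guarantees have versions for the empirical loss.

\begin{proposition}\label{prop:sample}
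Let $\beta\in(0,1)$. Each statement below holds with probability at least $1-\beta$.
\begin{itemize}
\item[(a)] Fix $u$ and $G$ as in Section \ref{sec:stat}, and let $S=\max_{s,s'\in G}\langle u,\theta^*_s-\theta^*_{s'}\rangle$. Whenever $m>g$ centers of a stationary point of $\Ll_n$, or of the output of an empirical Sinkhorn-EM step, $\delta$-cover $G$, we have
\[
m\delta\ge(m-g)\big(\Delta-\sigma\sqrt{2\log K}\big)-g\sigma-(\Delta+S)\sqrt{\frac{3gK}{\beta n}}.
\]
\item[(b)] Suppose that $\Theta=\{\|\theta\|_\infty\le M\sigma\}$ contains $\theta^*$ and that
\[
n\ge C\beta^{-2}\kappa^2(M^2+d)^2d^2K^3\log K,
\]
where $C$ is a universal constant. Then every $r_*$-local minimum of $\Ll_n$ restricted to $\Theta$ is within $\|\cdot\|_\infty$-distance $r_*$ of a relabeling of $\theta^*$.
\end{itemize}
\end{proposition}

For a single cluster, the sampling term in (a) is a small fraction of $\Delta$ once $n$ is a large multiple of $K$, in any dimension. We have not optimized the sample size in (b). Proofs are in Appendix \ref{app:alg}.

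\section{Discussion and future directions}\label{sec:disc}

Both the log-likelihood and the entropic transport loss have spurious local minima. With equal weights they differ in how wide these can be: arbitrarily wide for the former, and of order at most $\sigma\sqrt{\log K}$ for the latter in the spherical model.

Our results have three limitations. First, Theorem \ref{thm:radius} shows that a short improving move exists but does not find it efficiently, and Corollary \ref{cor:alg} gives no rate. Second, when covariances are unknown only the centers move locally, while the covariances are minimized over all of $\mathcal S$. Third, the optimal constant is known for the gap in Theorem \ref{thm:gap} but not for the radius, where it lies between $\sqrt2$ and $4$. We also do not know the optimal radius in a fixed dimension.

\clearpage
\appendix
\section*{Supplementary materials}

By rescaling we take $\sigma=1$ in all proofs, and we write $R=\sqrt{2\log K}$. For $a\ge0$ we will use
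\begin{equation}\label{eq:tail}
\E(N-a)_+^2=\int_0^\infty x^2\phi(x+a)\,dx\le\tfrac12e^{-a^2/2}.
\end{equation}
The same bound holds for any centered normal variable of variance at most one.

\section{Proof of Proposition \ref{prop:excess}}\label{app:loss}

(a) A coupling in \eqref{eq:primal} is described by the conditional laws $\nu_k$ of $Y$ given $k$, subject to $\sum_k\alpha_k\nu_k=Q_*$. Its entropy term is $\sum_k\alpha_kH(\nu_k|Q_*)$. Hence its total cost is
\[
\sum_k\alpha_kH(\nu_k|\N(\theta_k,\Sigma_k))-\E\log q_*(Y),
\]
where $q_*$ is the density of $Q_*$. The sum is nonnegative, and it vanishes at the true parameters when $\nu_k=\N(\theta_k^*,\Sigma_k^*)$. So $\Ll(\theta^*)=-\E\log q_*(Y)$, and (a) follows.

(b) Take $\nu_k=\alpha_k^{-1}\sum_s\Gamma_{ks}\N(\theta^*_s,\Sigma^*_s)$ in (a) and use convexity of relative entropy.

(c) The inequality of \citet{tal} states that any $\nu$ can be coupled with $\N(0,I_d)$ at mean squared distance at most $2H(\nu|\N(0,I_d))$. It also holds with $\N(\theta_k,\Sigma_k)$ in place of $\N(0,I_d)$, because $x\mapsto\theta_k+\Sigma_k^{1/2}x$ is a $1$-Lipschitz bijection.

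Let $\Sigma$ and $(\nu_k)$ be optimal in (a). Draw a label $U\sim\alpha$. Given $U=k$, draw $Y\sim\nu_k$ and $Y'\sim\N(\theta_k,\Sigma_k)$ from such a coupling. Then $Y\sim Q_*$ and $\E\|Y-Y'\|^2\le2\Ex(\theta)$. Finally draw $V$ from the conditional law of the true label given $Y$. The law of $(U,V)$ belongs to $\Pi(\alpha,\alpha)$.

Put $\xi=Y-\theta_V^*$ and $\xi'=\theta_U-Y'$. Given $V$, the vector $\xi$ is a centered Gaussian with covariance at most $I_d$. The same is true of $\xi'$ given $U$. Let $u_{ks}$ be a unit vector with $\langle u_{ks},\theta_k-\theta^*_s\rangle=\|\theta_k-\theta^*_s\|$. Since $\theta_U-\theta_V^*=(Y'-Y)+\xi+\xi'$,
\[
\big(\|\theta_U-\theta^*_V\|-r\big)_+\le\|Y'-Y\|+\max_k\big(\langle u_{kV},\xi\rangle-\tfrac r2\big)_++\max_s\big(\langle u_{Us},\xi'\rangle-\tfrac r2\big)_+ .
\]
Bound the square of each maximum by the sum of squares, and apply \eqref{eq:tail} conditionally on $V$ and on $U$, respectively. Each maximum then has second moment at most $\frac K2e^{-r^2/8}$. Minkowski's inequality gives (c). \qed

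\section{Proof of Theorem \ref{thm:gap}}\label{app:stat}

\subsection{Proof of (a)}

Write $y=\langle u,Y\rangle$, $x_k=\langle u,\theta_k\rangle$ and $z_s=\langle u,\theta_s^*\rangle$. Translate so that $\max_{s\in G}z_s=0$; then $z_s\ge\Delta$ for $s\notin G$. If $I$ has size $m$ and $\delta$-covers $G$, surjectivity gives
\begin{equation}\label{eq:cover}
m\delta\ge\sum_{k\in I}x_k-\sum_{s\in G}z_s .
\end{equation}
By \eqref{eq:F}, in either case of the hypothesis $\theta_k=K\E[Y\Psi_k]$ for responsibilities with $\E\Psi_k=1/K$. The function $\psi=\sum_{k\in I}\Psi_k$ takes values in $[0,1]$. Thus for every real $t$,
\begin{equation}\label{eq:convex}
mt-\sum_{k\in I}x_k=K\E[(t-y)\psi]\le K\E(t-y)_+ .
\end{equation}
Let $T(a)=\E(N-a)_+=\phi(a)-a\Phi(-a)$. This function is decreasing, and $T(-a)=a+T(a)$. By Jensen's inequality, raising the variance of each component of $y$ to one can only increase $\E(t-y)_+$. Therefore
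\begin{equation}\label{eq:stop}
K\E(t-y)_+\le\sum_sT(z_s-t)\le\sum_{s\in G}(t-z_s)+gT(t)+(K-g)T(\Delta-t).
\end{equation}
Combining the last two displays, for any $I$ of size $m$,
\begin{equation}\label{eq:master}
\sum_{k\in I}x_k-\sum_{s\in G}z_s\ge(m-g)t-gT(t)-(K-g)T(\Delta-t).
\end{equation}

First take $t=\Delta-a$. Since $T(t)\le T(-a)=a+T(a)$, the right side is at least $(m-g)\Delta-ma-KT(a)$. For $\Phi(-a)=m/K$ this equals $(m-g)\Delta-K\phi(a)$. If $m=K$, let $a\to-\infty$ instead. With \eqref{eq:cover}, this gives the first term in $B$.

For the second term we may assume $\Delta\ge R$, as the claim is otherwise trivial. Take $t=\Delta-R\ge0$. Then $T(t)\le1/\sqrt{2\pi}$ and $KT(R)\le K\phi(R)=1/\sqrt{2\pi}$. As $(g+1)/\sqrt{2\pi}\le g$, \eqref{eq:master} yields
\begin{equation}\label{eq:second}
\sum_{k\in I}x_k-\sum_{s\in G}z_s\ge(m-g)(\Delta-R)-g .
\end{equation}
Hence $m\delta\ge(m-g)\Delta-B$. Under \eqref{eq:sep} this is at least $\gamma m\Delta$. \qed

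\subsection{Proof of (b)}

First place $g$ true means at $0$ and $K-g$ at $\Delta=cR$. Since $1<c<c_*$, we can fix $\rho$ with
\[
\frac{m-g}m(c-1)<\rho<\min\{\gamma c,\ c-1\}.
\]
For $x\in[0,\rho R]$, let $\theta(x)$ have $m$ centers at $x$ and $K-m$ at $x'$, where $mx+(K-m)x'=\sum_s\theta^*_s$. We have $x'\ge\Delta$, because $mx\le\gamma m\Delta<(m-g)\Delta$.

Equal centers have proportional responsibilities with equal expectations, so they have equal images under $F$. Also $\sum_kF_k=\sum_s\theta_s^*$. Hence $F(\theta(x))$ has the same form as $\theta(x)$, with $x$ replaced by a continuous function $f(x)$, and a fixed point of $f$ gives a stationary point. By \eqref{eq:second}, $mf(0)\ge(m-g)(c-1)R-g>0$ for large $K$. We now show that $f(\rho R)<\rho R$.

At $x=\rho R$ we have $D:=x'-x\ge R$. The total responsibility $\psi$ of the first $m$ centers is logistic, so for some real $a$ and all real $v$,
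\begin{equation}\label{eq:logistic}
\psi(\Delta+v)=\frac1{1+e^{D(v+a)}}\le e^{-R(v+a)} .
\end{equation}
Let $p=\E\psi(\Delta+N)$. The marginal constraint reads
\[
g\,\E\psi(N)+(K-g)p=m,
\]
so $1/K\le p\le m/(K-g)$. From $p\ge\frac12\Phi(-a)$ we get $a\ge(1-o(1))R$. From \eqref{eq:logistic} we get $e^{-R^2/2}\le p\le e^{-Ra+R^2/2}$, so $a\le R$. Thus $\Delta-a\to\infty$, which implies $\E\psi(N)\to1$ and $(K-g)p\to m-g$.

Put $\bar v=\E[N\psi(\Delta+N)]/p$. For fixed $\eta\in(0,1)$, Jensen's inequality and \eqref{eq:logistic} give
\[
\eta R\bar v\le\log\frac{\E[e^{\eta RN}\psi(\Delta+N)]}p\le\frac{R^2}2-Ra+\frac{(1-\eta)^2R^2}2=R^2\Big(-\eta+\frac{\eta^2}2+o(1)\Big).
\]
As $\eta$ is arbitrary, $\bar v\le-R+o(R)$. Consequently, for large $K$,
\[
mf(\rho R)=g\,\E[N\psi(N)]+(K-g)p\,(\Delta+\bar v)\le(m-g)(c-1)R+o(R)<m\rho R .
\]

Fix such a $K$. Make the means distinct by moving those in $G$ slightly to the left and the others slightly to the right, leaving one at $0$ and one at $\Delta$. By continuity, the inequalities $f(0)>0$ and $f(\rho R)<\rho R$ persist. So $f$ has a fixed point in $(0,\rho R)$. Since $\rho R<\gamma\Delta$, for a small enough perturbation its first $m$ centers $\delta$-cover $G$ with $\delta<\gamma\Delta$. \qed

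\section{Proof of results in Section \ref{sec:local}}\label{app:local}

\subsection{Proof of Theorem \ref{thm:radius}}

Let $r_0=4\sqrt{\log K}$, and relabel the true components so that the identity permutation attains $\W_{r_0}(\theta)$. Define vectors $x,y,w\in\R^K$ by
\[
x_k=(\|\theta_k-\theta_k^*\|-r_0)_+,\qquad y_k=(x_k-2)_+,\qquad w_k=(y_k-\sqrt{\log\kappa})_+ .
\]
Proposition \ref{prop:excess}(c), multiplied by $\sqrt K$, gives $\|x\|\le\sqrt{2K\Ex(\theta)}+\sqrt2$.

Move each $\theta_k$ a distance $\min\{r_*,\|\theta_k-\theta_k^*\|\}$ toward $\theta_k^*$, and call the result $\theta'_k$. Then $\|\theta_k'-\theta_k^*\|=w_k$. If $w=0$ we are done. Otherwise $y\neq0$, and
\[
\|x\|^2\ge\sum_{k:\,y_k>0}(y_k+2)^2\ge\|y\|^2+4\|y\|+4 .
\]
Hence
\begin{equation}\label{eq:y}
\|y\|\le\|x\|-2\le\sqrt{2K\Ex(\theta)}-\tfrac12 .
\end{equation}

We next choose covariances for $\theta'$. If $w_k=0$, take $\Sigma_k'=\Sigma_k^*$. If $w_k>0$, let $v=\theta'_k-\theta^*_k$ and $A=(\Sigma^*_k)^{-1}-I_d\succeq0$, and set
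\[
(\Sigma'_k)^{-1}=I_d+A-\frac{Avv^\top A}{v^\top Av},
\]
omitting the fraction if $Av=0$. By Cauchy--Schwarz, $I_d\preceq(\Sigma_k')^{-1}\preceq(\Sigma^*_k)^{-1}$, so $\Sigma'_k\in\mathcal S$. Moreover $v^\top(\Sigma_k')^{-1}v=w_k^2$. The correction has rank at most one, so $(\Sigma_k')^{-1}\Sigma^*_k$ has $d-1$ eigenvalues equal to $1$ and one eigenvalue $\lambda\in[1/\kappa,1]$. Therefore
\[
2H\big(\N(\theta^*_k,\Sigma^*_k)\,|\,\N(\theta'_k,\Sigma'_k)\big)=w_k^2+\lambda-1-\log\lambda\le w_k^2+\log\kappa\le y_k^2 .
\]
Proposition \ref{prop:excess}(b) now gives $2K\Ex(\theta')\le\|y\|^2$, and \eqref{eq:descent} follows from \eqref{eq:y}.

If $\theta$ is not a relabeling of $\theta^*$, then $\Ex(\theta)>0$, and in both cases $\Ex(\theta')<\Ex(\theta)$. This proves the last assertion. \qed

\subsection{Proof of Theorem \ref{thm:trap}}

\paragraph{The configuration.} Write $K=2J+2$, and set
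\[
L=\log K,\qquad A=45/\varepsilon,\qquad\beta=(\varepsilon/25)^2,\qquad D=(A+2)L .
\]
Asymptotic notation refers to $K\to\infty$ with $\varepsilon$ fixed. Let $e_0,\dots,e_J$ be an orthonormal basis of $\R^{J+1}$. The true means are
\[
h=0,\qquad a_j=Le_j,\qquad b_j=L(2e_j+Ae_0)\quad(1\le j\le J),\qquad z=L(A+1)e_0 .
\]
They are at least $L$ apart. The reference fit $\bar\theta$ has two \emph{hub} centers $h_1,h_2$ at $h$, one center at each $a_j$ and $b_j$, and none at $z$. We name each non-hub center after its reference position.

Let $\mathcal B$ be the set of $\bar\theta+v$ with $\|v_k\|\le3R$ for the hub centers and $\|v_k\|\le(1-\varepsilon/2)R$ for the others. Let $\theta=\bar\theta+v$ minimize $\Ll$ on $\mathcal B$. By \eqref{eq:major}, each $\theta_k$ is the projection of $F_k=F_k(\theta)$ onto its ball, so
\begin{equation}\label{eq:proj}
\|v_k\|\le\|F_k-\bar\theta_k\| .
\end{equation}
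We will show that $\|v_k\|\le R+o(1)$ for the hub centers and $\|v_k\|=o(1)$ uniformly for the others. The neighborhood of $\theta$ of radius $(1-\varepsilon)R$ then lies in $\mathcal B$, and all centers are at least $\sqrt5L-o(1)$ from $z$. This proves the theorem. For large $K$, all distances among fitted centers and true means are at most $D$.

Define $p(h)=0$, $p(a_j)=1$, $p(b_j)=A^2+2$ and $p(z)=A^2+7$. For a center $k$ and a true mean $s$, let
\[
\bar c_{k,s}=\|\bar\theta_k-s\|^2/L^2+p(\bar\theta_k)-p(s).
\]
For $j'\ne j$ its values are
\[
\begin{array}{c|cccccc}
 & h & a_j & a_{j'} & b_j & b_{j'} & z\\ \hline
h_1,h_2 & 0&0&0&2&2&2A-6\\
a_j & 2&0&2&0&4&2A-4\\
b_j & 2A^2+6&2A^2+2&2A^2+6&0&8&0
\end{array}
\]
Call a pair $(k,s)$ \emph{forbidden} if $\bar c_{k,s}\neq0$. In that case $\bar c_{k,s}\ge2$.

\paragraph{Three estimates.} Let $\xi\sim\N(0,I_d)$ and $P_{k,s}=\E\Psi_k(s+\xi)$. The matrix $P$ is doubly stochastic. Put $c_{k,s}=\frac12\|\theta_k-s\|^2-\omega_k$ and $\lambda_{k,s}=c_{k,s}-\min_lc_{l,s}\ge0$. Then
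\begin{equation}\label{eq:ratio}
\frac{\Psi_k(s+\xi)}{\Psi_l(s+\xi)}=\exp\big(c_{l,s}-c_{k,s}+\langle\theta_k-\theta_l,\xi\rangle\big).
\end{equation}
Take $l$ minimizing $c_{l,s}$. For $\mu\in[0,1]$ we have $\Psi_k\le(\Psi_k/\Psi_l)^\mu$, so $P_{k,s}\le\exp(-\mu\lambda_{k,s}+\mu^2D^2/2)$. Choosing $\mu=\sqrt\chi R/D$ gives the first estimate:
\begin{equation}\label{eq:slack}
P_{k,s}\ge K^{-\chi}\quad\Longrightarrow\quad\lambda_{k,s}\le\sqrt\chi\,RD\qquad(0<\chi\le4).
\end{equation}

Second, let $\tau,\tau'$ be bijections from one set of centers onto one set of means. Terms depending only on the center or only on the mean cancel, so
\begin{equation}\label{eq:swap}
\sum_k(\lambda_{k,\tau(k)}-\lambda_{k,\tau'(k)})=\frac{L^2}2\sum_k(\bar c_{k,\tau(k)}-\bar c_{k,\tau'(k)})+\sum_k\langle v_k,\tau'(k)-\tau(k)\rangle .
\end{equation}

Third, if $0\le\psi\le1$ and $\E\psi(\xi)=q>0$, then
\begin{equation}\label{eq:level}
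\|\E[\xi\psi(\xi)]\|\le q\sqrt{2\log(1/q)} .
\end{equation}
Indeed, for a unit vector $u$ and $\mu>0$, Jensen's inequality gives $\mu\langle u,\E[\xi\psi]\rangle/q\le\log(1/q)+\mu^2/2$, and we optimize over $\mu$.

For a non-hub center $k$, let $\eta_k=1-P_{k,\bar\theta_k}$. Since $F_k=\sum_s\E[(s+\xi)\Psi_k(s+\xi)]$, applying \eqref{eq:level} to $1-\Psi_k(\bar\theta_k+\xi)$ and to $K^{-1}\sum_{s\ne\bar\theta_k}\Psi_k(s+\xi)$ gives
\begin{equation}\label{eq:move}
\|F_k-\bar\theta_k\|\le\eta_kD+2\eta_k\sqrt{2\log(K/\eta_k)} .
\end{equation}
This is $o(1)$ when $\eta_k=O(K^{-\beta})$. For a hub center, applying \eqref{eq:level} to $K^{-1}\sum_s\Psi_k(s+\xi)$ gives
\begin{equation}\label{eq:hub}
\|F_k\|\le\Big\|\sum_sP_{k,s}\,s\Big\|+R .
\end{equation}

\paragraph{Step 1: forbidden pairs have $P_{k,s}\le K^{-2}$.} By Birkhoff's theorem, $P$ is the expectation of a random permutation matrix. The probability that this permutation uses a pair with $P_{k,s}<K^{-4}$ is at most $K^{-2}$. So if the claim fails, some bijection $\tau$ from centers to means uses $f\ge1$ forbidden pairs and only pairs with $P_{k,s}\ge K^{-4}$. By \eqref{eq:slack}, $\lambda_{k,\tau(k)}\le2RD$ for all $k$.

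Say that a non-hub center is displaced if $\tau(k)\neq\bar\theta_k$. A displaced center $b_j$ uses a forbidden pair or goes to $z$, so there are at most $f+1$ of them. A displaced center $a_j$ uses a forbidden pair or goes to the mean $b_j$, and in the latter case the center $b_j$ is displaced. So there are at most $2f+1$ of these.

Let $\tau'$ send $h_1\mapsto h$, $h_2\mapsto a_1$, $a_1\mapsto b_1$, $b_1\mapsto z$, and every other center to its reference position. It uses no forbidden pair and differs from $\tau$ on at most $3f+6\le9f$ centers. Only these centers contribute to \eqref{eq:swap}, which gives
\[
9f\cdot2RD\ge fL^2-9f\cdot3RD .
\]
Thus $L\le45(A+2)R$, which is false for large $K$.

\paragraph{Step 2: one chain carries little mass.} By Step 1, the forbidden entries of any row or column of $P$ sum to at most $1/K$. Let $t_j=P_{a_j,b_j}$. The sums of the rows and columns indexed by $a_j$ and $b_j$ show that each of
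\begin{equation}\label{eq:flows}
1-P_{a_j,a_j},\qquad P_{h_1,a_j}+P_{h_2,a_j},\qquad1-P_{b_j,b_j},\qquad P_{b_j,z}
\end{equation}
equals $t_j+O(1/K)$, uniformly in $j$. Since $\sum_jP_{b_j,z}\le1$, some index has $t_j=O(1/K)$, and we may call it $j=1$. By \eqref{eq:proj} and \eqref{eq:move}, $\|v_{a_1}\|$ and $\|v_{b_1}\|$ are $o(1)$. In particular $\|\theta_{a_1}-\theta_{b_1}\|\ge AL$.

By \eqref{eq:ratio}, $\Psi_{b_1}(b_1+\xi)\le1/2$ whenever $\langle\theta_{a_1}-\theta_{b_1},\xi\rangle\ge\lambda_{a_1,b_1}$. Hence
\[
\tfrac12\,\Phi\big(-\lambda_{a_1,b_1}/\|\theta_{a_1}-\theta_{b_1}\|\big)\le1-P_{b_1,b_1}=O(1/K),
\]
and so
\begin{equation}\label{eq:lower}
\lambda_{a_1,b_1}\ge(1-o(1))\,ARL .
\end{equation}

\paragraph{Step 3: every chain has $t_j\le3K^{-\beta}$.} Suppose $t_j>3K^{-\beta}$, so that $j\ne1$. By \eqref{eq:flows}, for one of the hub centers $h_i$ the five pairs
\[
(h_i,a_j),\quad(a_j,b_j),\quad(b_j,z),\quad(a_1,a_1),\quad(b_1,b_1)
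\]
all have $P_{k,s}\ge K^{-\beta}$. Let $\tau'$ consist of these pairs, and let $\tau$ be obtained from it by exchanging the indices $1$ and $j$. Both match the same centers to the same means, and neither uses a forbidden pair. By \eqref{eq:slack} and \eqref{eq:swap},
\[
\lambda_{a_1,b_1}-5\sqrt\beta\,RD\le3\sqrt2\,RL+(1-\varepsilon/2)RD+\sqrt5\,RL+o(D).
\]
The four terms on the right come from $h_i$, from $a_j$, from $b_j$, and from the centers $a_1,b_1$. Insert \eqref{eq:lower}, divide by $RD$, and use $3\sqrt2+\sqrt5<7$. We obtain
\[
\frac\varepsilon2\le5\sqrt\beta+\frac9{A+2}+o(1)\le\frac{2\varepsilon}5+o(1),
\]
a contradiction for large $K$.

\paragraph{Conclusion.} By Step 3 and \eqref{eq:flows}, $\eta_k=O(K^{-\beta})$ for all non-hub centers. So $\|v_k\|=o(1)$ for them, by \eqref{eq:proj} and \eqref{eq:move}. For a hub center $k$, orthogonality of the $a_j$ gives
\[
\Big\|\sum_sP_{k,s}\,s\Big\|\le L\big(\max_jP_{k,a_j}\big)^{1/2}+D/K=o(1).
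\]
By \eqref{eq:proj} and \eqref{eq:hub}, $\|v_k\|\le R+o(1)$, as required. \qed

\subsection{Proof of Proposition \ref{prop:wide}}

(a) Take $\theta^*=(-L,L,10L)$ and consider $\theta=(v_1,10L+v_2,10L+v_3)$ with $\|v\|_\infty\le L$. Write $Y=\theta^*_s+N$ and suppose $|N|\le L$. For $s=1,2$, the point $Y$ is within $3L$ of $\theta_1$ and at least $7L$ from the other centers. For $s=3$, it is within $2L$ of $\theta_2$ and $\theta_3$ and at least $8L$ from $\theta_1$. So dropping the distant centers changes the fitted log-density by $O(e^{-L^2})$. When $|N|>L$, the change is $O(N^2)$. Uniformly in $v$, as $L\to\infty$,
\[
\ell(\theta)=C_L+\tfrac13v_1^2+\tfrac13H\big(\N(0,1)\,\big|\,\tfrac12\N(v_2,1)+\tfrac12\N(v_3,1)\big)+o(1),
\]
where $C_L$ does not depend on $v$. Comparing with $v=0$, both nonnegative terms tend to zero at a minimizer over the box. By Pinsker's inequality, this forces $v\to0$. The minimizer is therefore a spurious $(L-o(1))$-local minimum.

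(b) Label the components so that $\alpha_1<\alpha_2$, and take $\theta^*_s=sL$. Let $\bar\theta_1=2L$, $\bar\theta_2=(2-\alpha_1/\alpha_2)L$, and $\bar\theta_k=kL$ for $k\ge3$. On the box $\|\theta-\bar\theta\|_\infty\le\alpha_1L/(3\alpha_2)$ the order of the centers is constant. So is the monotone coupling, which attains $\W_0$. Its conditional means are the $\bar\theta_k$, and hence
\[
\W_0(\theta)^2=VL^2+\sum_k\alpha_k(\theta_k-\bar\theta_k)^2,\qquad V=\alpha_1(1-\alpha_1/\alpha_2)>0 .
\]
Let $\theta$ minimize $\Ll$ on the box. Proposition \ref{prop:excess}(b), and (c) with $r=0$, give
\[
\W_0(\theta)\le\sqrt{2\Ex(\theta)}+\sqrt{2K}\le\sqrt{2\Ex(\bar\theta)}+\sqrt{2K}\le\sqrt VL+\sqrt{2K}.
\]
Thus $\|\theta-\bar\theta\|_\infty=O(\sqrt L)$ as $L\to\infty$, and the first inequality shows that $\Ex(\theta)>0$. So $\theta$ is a spurious local minimum whose radius grows linearly in $L$. \qed

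\section{Proof of results in Section \ref{sec:alg}}\label{app:alg}

\subsection{Proof of Corollary \ref{cor:alg}}

By \eqref{eq:major}, $\Ll(\theta^t)$ is non-increasing. By Proposition \ref{prop:excess}(c), the iterates then stay in a compact set. The function $\varphi(\theta)=\E_\zeta(\Ll(\theta)-\Ll(\theta+\zeta))_+$ is continuous. By Theorem \ref{thm:radius} and continuity of $\Ll$, it is positive unless $\theta$ is a relabeling of $\theta^*$.

Given $\theta^t$, the expected decrease of the loss at step $t$ is at least $\varphi(\theta^t)$. So $\sum_t\E\varphi(\theta^t)\le\Ex(\theta^0)$, and $\varphi(\theta^t)\to0$ almost surely. Every limit point of the iterates is therefore a relabeling of $\theta^*$. \qed

\subsection{Proof of Proposition \ref{prop:sample}}

Write $\E_n$ for the empirical mean.

(a) We use the notation of Appendix \ref{app:stat}. We may assume $\Delta\ge R$, and we take $t=\Delta-R$. Inequality \eqref{eq:convex} holds with $\E_n$ in place of $\E$, for all the configurations in question at once. By \eqref{eq:tail}, and since $\Delta\ge R>1$,
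\[
K\E(t-y)_+^2\le g\big((\Delta+S)^2+1\big)+\tfrac K2e^{-R^2/2}\le3g(\Delta+S)^2 .
\]
By Chebyshev's inequality, with probability at least $1-\beta$,
\[
K\E_n(t-y)_+\le K\E(t-y)_++(\Delta+S)\sqrt{3gK/(\beta n)}.
\]
Now apply \eqref{eq:stop} and \eqref{eq:cover} as in the derivation of \eqref{eq:second}.

(b) Suppose $\theta\in\Theta$ is farther than $r_*$ from every relabeling of $\theta^*$. The point $\theta'$ of Theorem \ref{thm:radius} lies in $\Theta$, and \eqref{eq:descent} gives $\Ll(\theta')\le\Ll(\theta)-1/(8K)$. So it suffices to show that $Z:=\sup_\Theta|\Ll_n-\Ll|<1/(16K)$ with probability at least $1-\beta$.

By \eqref{eq:dual}, $Z\le\sup_{\theta,\Sigma,\omega}|(\E_n-\E)\log\sum_ke^{\omega_k}q_k(Y)|$. We use the classical identity $\log\sum_ke^{x_k}=\E\max_k(x_k+\gamma_k)$, where the $\gamma_k$ are independent standard Gumbel variables shifted to have mean zero. Since constants cancel in $\E_n-\E$, it follows that $Z\le\sup_{f\in\mathcal F}|(\E_n-\E)f|$, where $\mathcal F$ consists of the functions
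\[
f(y)=\min_k\big[\tfrac12(y-\theta_k)^\top\Sigma_k^{-1}(y-\theta_k)+w_k\big],\qquad\theta\in\Theta,\quad\Sigma\in\mathcal S^K,\quad\min_kw_k=0 .
\]
This class has the envelope $\bar f(y)=\frac\kappa2(\|y\|+M)^2$, and $\|\bar f\|_{L^2(Q_*)}=O(\kappa(M^2+d))$.

Subgraphs of quadratic polynomials have VC dimension $O(d^2)$, and taking $K$-fold intersections multiplies the VC dimension by $O(K\log K)$ \citep{behw}. So $\mathcal F$ is a VC-subgraph class of index $V=O(d^2K\log K)$. For such a class, $\E\sup_{\mathcal F}|(\E_n-\E)f|=O(\|\bar f\|_{L^2(Q_*)}\sqrt{V/n})$ with a universal constant \citep[Theorems 2.6.7 and 2.14.1]{vw}. For $C$ large enough this is at most $\beta/(16K)$, and Markov's inequality completes the proof. \qed

\end{document}
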